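# Entropy identity testing for every reference distribution, gap and confidence level

Claude

*Autonomous unpublished manuscript*

## Abstract

In *entropy identity testing*, a tester knows a distribution $q$ on $k$ elements and receives samples from an unknown $p$. It must tell $p=q$ from $|H(p)-H(q)|\ge\varepsilon$ with error probability at most $\delta$. Canonne and Yang determined the worst case over $q$, for constant $\delta$, up to a logarithmic factor. We determine the sample complexity for **every** $q$, $\varepsilon$ and $\delta\le 1/3$, up to universal constant factors and with the same $\varepsilon$ in the upper and lower bounds. The only further slack is an additive $\log(1/\delta)$, which disappears when $\varepsilon\le\frac14\log k$. As an application, the worst-case sample complexity for $\varepsilon\le1/2$ is
$$\Theta\left(\frac{\sqrt{k\log(1/\delta)}}{\varepsilon}+\frac{\log^2 k\,\log(1/\delta)}{\varepsilon^2}\right).$$

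## 1 Introduction

Estimating the Shannon entropy of a distribution on $k$ elements takes a number of samples nearly linear in $k$ [WY16]. Canonne and Yang [CY24] showed that checking the entropy against a known model is much cheaper. They introduced the following task, which we state with a general error probability.

> **Entropy identity testing:** A distribution $q$ on $[k]$, a gap $\varepsilon>0$ and an error probability $\delta\in(0,1/3]$ are known. From i.i.d. samples of a distribution $p$ on $[k]$, accept if $p=q$ and reject if $|H(p)-H(q)|\ge\varepsilon$, in each case with probability at least $1-\delta$.

Let $n^*(q,\varepsilon,\delta)$ be the least number of samples that suffices. For $\delta=1/3$, the main theorem of [CY24] places the worst case over $q$ between
$$\Omega\left(\frac{\sqrt k}{\varepsilon}+\frac{\log^2k}{\varepsilon^2}\right)\quad\text{and}\quad O\left(\frac{\sqrt{k\log(k/\varepsilon)}}{\varepsilon}+\frac{\log^2k}{\varepsilon^2}\right).$$
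This leaves open the exact worst-case order and the dependence on $\delta$. It also says little about the particular $q$ that the tester holds, which may be far easier than the worst one.

We address all three questions with one formula. Let $k\ge2$ and $L=\log(1/\delta)$, and label the domain so that $q_1=\max_iq_i$. Entries of $q$ may be zero. Write
$$B(u)=\{r: d_{\rm H}^2(r,q)\le u\},\qquad M(t)=\sum_i\min(q_i,t),$$
where $r$ ranges over distributions on $[k]$ and $d_{\rm H}$ is the Hellinger distance. For real $n\ge L$, define $u_n$, $\ell_n$ and the unique $\tau_n>0$ by
$$u_n=\frac Ln,\qquad \ell_n=\log\Big(e+\frac{L}{1+nq_1}\Big),\qquad \tau_n\big(M(\tau_n)+u_n\big)=\frac{L}{n^2}.\tag{1}$$
The next two quantities describe the highest and lowest entropies that about $n$ samples cannot rule out. Each is the value of a convex program:
$$H^+(n)=\max_{r\in B(u_n)}H(r),\qquad H^-(n)=\min_{r\in B(u_n)}\sum_ir_i\log\frac1{q_i+\tau_n}\;-\;u_n\ell_n .\tag{2}$$
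Finally, set
$$\rho(n)=\max\Big\{H^+(n)-H(q),\;H(q)-\max\big(H^-(n),0\big)\Big\},$$
$$N(q,\varepsilon,\delta)=\inf\{n\ge L:\rho(n)<\varepsilon\}.$$

**Theorem 1.1.** *For every $k\ge 2$, every $q$ on $[k]$, every $\varepsilon>0$ and every $\delta\in(0,1/3]$,*
$$n^*(q,\varepsilon,\delta)+\log(1/\delta)=\Theta\big(N(q,\varepsilon,\delta)\big),$$
*with universal constants. If $\varepsilon\le\frac14\log k$, then $n^*(q,\varepsilon,\delta)=\Theta(N(q,\varepsilon,\delta))$.*

It matters that both sides use the same $\varepsilon$. For one simple reference, the sample complexity is $\Theta(k^{(1-\varepsilon)/2}\log k)$ at each fixed $\varepsilon\in(0,1)$ (Proposition 3.3). Bounds that match only after rescaling $\varepsilon$ would be polynomially far apart there.

**Application: the worst case and particular references.** Maximizing the formula over $q$ closes the gap in [CY24] at every confidence level.

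**Theorem 1.2** (see Theorem 3.1). *For $\varepsilon\le1/2$ and $\delta\le1/3$, the worst-case sample complexity of entropy identity testing is $\Theta\big(\sqrt{kL}/\varepsilon+L\log^2k/\varepsilon^2\big)$.*

For constant $\delta$ we also obtain the worst case over the whole range $\varepsilon\le\log k$. Individual references can be much easier. For a power law $q_i\propto i^{-\alpha}$ with $\alpha>1$ and a fixed small $\varepsilon$, the dependence on $k$ drops from $\sqrt k$ to $\log k$.

### 1.1 Related work

The closest earlier result is that of [CY24]. Its Appendix D sketches how to reduce the factor $\sqrt{\log(k/\varepsilon)}$ to $\sqrt{\log\log\log(k/\varepsilon)}$. Reaching error $\delta$ by repetition multiplies the whole bound by $L$. Canonne, Pote, Scarlett and Yang [CPSY26] determine the worst-case complexity of the two-sample version up to logarithmic factors. We know of no earlier characterization of entropy identity testing for an individual reference.

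For identity testing in *total variation*, reference-dependent bounds begin with Valiant and Valiant [VV17]; see also [BCG19, BW19]. Those bounds match only after rescaling $\varepsilon$, and Canonne [Can24] asked for a tight characterization. The worst-case dependence on $\delta$ was found in [DGPP18]. Zhang [Zha26] recently gave a formula for every reference, distance and confidence level, following several constant-$\delta$ manuscripts discussed there.

Theorem 1.1 is the corresponding statement for entropy. Total variation does not determine the entropy gap. Near the uniform distribution, a perturbation of size $t$ may change the entropy by only $\Theta(t^2)$, while elsewhere it can change it by $\Theta(t\log(k/t))$.

Our proofs use several known ideas.

- Splitting the entropy into a cross-entropy and a divergence, and testing each, follows [CY24].
- Our statistic is built from the $\chi^2$-type statistic of [ADK15, DKW18]. Making a score grow only linearly in large counts, to obtain high confidence, appears in [GP22, Zha26].
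- Tests against convex sets are due to Le Cam and Birgé [LeC73, Bir84]. We use the form in [GJN15].
- Paired random signs are due to Paninski [Pan08].
- In total variation, [Zha26] and the works discussed there combine a fixed perturbation with random signs and random supports. That paper also uses per-element exponential moments and converts additive losses into constant factors in $n$.

The new ingredients are the formula (2), the score in Algorithm 1, and an accounting of entropy that loses no constant factor in $\varepsilon$.

### 1.2 Techniques overview

**The tester.** Distributions of high entropy form a convex set, so a linear statistic detects them optimally. For low entropy, we write
$$H(p)=\sum_ip_i\log\frac1{q_i+\tau}-\sum_ip_i\log\frac{p_i}{q_i+\tau}.$$
The tester of [CY24] discards the light elements. We keep them and smooth the reference by $\tau$. The first sum is linear in $p$, so a second convex test handles it. A collision-type test bounds the second sum, apart from an exceptional set of mass $O(L/n)$. That set accounts for the term $u_n\ell_n$.

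The remaining error is $O(M(\tau)+L/n)$. Multiplying $\tau$ by a constant $b$ lowers the first sum by about $M(\tau)\log b$. The error can therefore be paid for by a constant factor in $n$, with $\varepsilon$ unchanged.

**The lower bound.** We start from the minimizer in (2) and lower its entropy in three ways. Heavy elements are paired and perturbed with random signs. Light elements are grouped, and the mass of each group is placed on one random member. Finally, a little mass is moved to the heaviest element. The first two operations reach entropy $H^-(n)+O(L/n)$, and the third removes the $O(L/n)$ excess.

**Preliminaries and notation.** Logarithms are natural, so $L>1$. We write $e_j$ for the point mass at $j$, $\langle p,f\rangle=\sum_ip_if_i$, and $p(S)=\sum_{i\in S}p_i$. An *alternative* is a distribution $p$ with $|H(p)-H(q)|\ge\varepsilon$. With $d_{\rm H}^2(p,q)=\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$, we use the standard bounds $d_{\rm H}^2\le d_{\rm TV}$ and $2d_{\rm H}^2\le d_{\rm KL}\le d_{\chi^2}$, as well as
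$$x\le 2y+2(\sqrt x-\sqrt y)^2\qquad(x,y\ge0).\tag{3}$$

The last equation of (1) reads $F_n(\tau_n)=L$, where $F_n(t)=n^2tM(t)+ntL$ is increasing in $t$. For $A\ge1$ we have $M(At)\le AM(t)$, and hence $F_n(At)\le F_{An}(t)$. It follows that
$$\frac{L}{2n^2}\le\tau_n<\frac1n<u_n,\qquad n^2\tau_nM(\tau_n)\le L,\qquad \tau_n\ge A\tau_{An}.\tag{4}$$
Since $u_n$, $\tau_n$ and $\ell_n$ decrease with $n$, the function $\rho$ is nonincreasing. It tends to $0$ by Lemma 3.2, so $N$ is finite.

For two laws $P,Q$, let $\operatorname{Aff}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. For any $[0,1]$-valued $\psi$, Cauchy–Schwarz gives
$$\operatorname{Aff}(P,Q)\le\sqrt{\mathbb E_P\psi}+\sqrt{\mathbb E_Q(1-\psi)},\qquad(\mathbb E_P\psi)^2\le\big(1+d_{\chi^2}(P\|Q)\big)\,\mathbb E_Q\psi.\tag{5}$$
With $\mathrm{Poi}(m)$ samples from $p$, the counts $X_i\sim\mathrm{Poi}(mp_i)$ are independent. Let $P_p$ be their joint law. Direct calculation gives
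$$\operatorname{Aff}(P_p,P_{p'})=e^{-md_{\rm H}^2(p,p')},\qquad \sum_x\frac{P_p(x)P_{p'}(x)}{P_r(x)}=\exp\Big(m\sum_i\frac{(p_i-r_i)(p'_i-r_i)}{r_i}\Big).\tag{6}$$
In the second identity, $p$ and $p'$ are supported within the support of $r$. Finally, the Chernoff bound and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ give, for $X\sim\mathrm{Poi}(\mu)$,
$$\Pr\big[|\sqrt X-\sqrt\mu|\ge t\big]\le2e^{-t^2}.\tag{7}$$

## 2 Instance-optimal entropy testing

This section proves the two halves of Theorem 1.1. We abbreviate $n^*=n^*(q,\varepsilon,\delta)$ and $N=N(q,\varepsilon,\delta)$.

### 2.1 An $O(N)$ upper bound

**Theorem 2.1.** *Let $n\ge L$ satisfy $\rho(n)<\varepsilon$. Then Algorithm 1 solves entropy identity testing with $O(n)$ samples and error probability at most $\delta$. After preprocessing that does not depend on the samples, it uses $O(n+k)$ operations on real numbers.*

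Taking $n=2N$ gives $n^*+L=O(N)$.

The algorithm uses absolute constants $C_0,C_1\ge1$ from Lemma 2.3, the constant $C_2=(\sqrt{C_1}+\sqrt6)^2$, and an absolute constant $A\ge C_2$ from Claim 2.4. In this subsection and Appendix A,
$$m=An,\quad u=u_m,\quad\tau=\tau_m,\quad \Delta=M(\tau)+u=\frac{u}{m\tau},$$
$$f_i=\log\frac1{q_i+\tau},\qquad w_i=\frac{\tau}{q_i+\tau},\qquad \Lambda=\min_{r\in B(C_2u)}\langle r,f\rangle .$$
Define two compact convex sets of distributions:
$$\mathcal C_+=\{p:H(p)\ge H(q)+\varepsilon\},$$
$$\mathcal C_-=\{p:\text{some distribution }p'\text{ has }d_{\rm TV}(p,p')\le C_1u\text{ and }\langle p',f\rangle\le\Lambda-u\}.$$

---

**Algorithm 1** Instance-optimal entropy identity testing

**Require:** Samples from $p$; the reference $q$; parameters $\varepsilon,\delta$; a number $n\ge L$ with $\rho(n)<\varepsilon$.

1. Draw $m'\sim\mathrm{Poi}(m)$. If $m'>4m$, **return** reject. Otherwise take $m'$ samples, with counts $X_1,\dots,X_k$.
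2. For each nonempty $\mathcal C\in\{\mathcal C_+,\mathcal C_-\}$, run the test of Claim 2.2. If one of them rejects, **return** reject.
3. For each $i$, compute
$$z_i=2^{-20}w_i\big((X_i-mq_i)^2-X_i\big),\qquad W_i=1+z_i+z_i^2\exp\Big(\tfrac12\big(\sqrt{X_i}-\sqrt{mq_i}\big)^2\Big).$$
4. If $Z=\sum_i\log W_i\ge(C_0+3)L$, **return** reject.
5. **return** accept.

---

The analysis rests on three statements, proved in Appendix A. Probabilities in them refer to $\mathrm{Poi}(m)$ samples.

**Claim 2.2.** *Let $\mathcal C$ be a nonempty compact convex set of distributions with $d_{\rm H}^2(p,q)\ge6u$ for all $p\in\mathcal C$. There is $\omega\in(0,\infty)^k$ such that the test "reject if $\sum_iX_i\log\omega_i\ge0$" errs with probability at most $e^{-3L}$ under $q$ and under every $p\in\mathcal C$.*

Call $p$ *regular* if there is a set $S\subseteq[k]$ with
$$q(S)\le p(S)\le C_1u\qquad\text{and}\qquad\sum_{i\notin S}\frac{(p_i-q_i)^2}{q_i+\tau}\le C_1\Delta.\tag{8}$$

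**Lemma 2.3.** *There are absolute constants $C_0,C_1$, independent of $A$, with the following properties. If $p=q$, then $\Pr[Z\ge(C_0+3)L]\le e^{-3L}$. If $p$ is not regular, then $\Pr[Z<(C_0+3)L]\le e^{-3L}$.*

**Claim 2.4.** *If $A$ is a large enough absolute constant, then every regular $p\notin\mathcal C_-$ satisfies $H(p)\ge H^-(n)$.*

*Proof of Theorem 2.1.* We first check that Claim 2.2 applies to both sets. Since $H^+(n)<H(q)+\varepsilon$, the set $\mathcal C_+$ is disjoint from $B(u_n)=B(Au)\supseteq B(6u)$. If $p\in\mathcal C_-$ with witness $p'$, then $p'\notin B(C_2u)$, so
$$d_{\rm H}(p,q)\ge\sqrt{C_2u}-\sqrt{C_1u}=\sqrt{6u}.$$
By (7), the cutoff in Line 1 is reached with probability at most $2e^{-m}\le e^{-3L}$.

**Completeness.** If $p=q$, each of the at most four ways to reject has probability at most $\delta^3$, and $4\delta^3\le\delta$.

**Soundness.** Let $p$ be an alternative. If $p\in\mathcal C_+\cup\mathcal C_-$, or if $p$ is not regular, then it is rejected with probability at least $1-\delta^3$. No other case is possible. Indeed, for any other $p$, Claim 2.4 gives
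$$H(p)\ge\max(H^-(n),0)\ge H(q)-\rho(n)>H(q)-\varepsilon,$$
and $p\notin\mathcal C_+$ gives $H(p)<H(q)+\varepsilon$.

The algorithm takes at most $4An$ samples. Once $\tau$ and the two weight vectors are known, it only evaluates three sums over $[k]$. ∎

### 2.2 An $\Omega(N)$ lower bound

The first lemma reduces the problem to Poissonized testers with very small error. The second contains the construction outlined in Section 1.2. The third removes the additive $L$. All three are proved in Appendix B.

**Lemma 2.5.** *For some $m=O(n^*+L)$, there is a tester that uses $\mathrm{Poi}(m)$ samples and has error probability at most $e^{-20L}$.*

**Lemma 2.6.** *There is an absolute constant $c>0$ with the following property. If $n\ge L$, $\rho(n)\ge\varepsilon$ and $m\le cn$, then no tester using $\mathrm{Poi}(m)$ samples has error probability at most $e^{-20L}$.*

**Lemma 2.7.** *If some alternative $p$ has $\operatorname{Aff}(p,q)\ge1/10$, then $n^*\ge L/6$. Such an alternative exists whenever $\varepsilon\le\frac14\log k$.*

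*Proof of Theorem 1.1.* The upper bound follows from Theorem 2.1. If $N<2L$, then $n^*+L\ge N/2$. Otherwise $n=N/2$ satisfies $n\ge L$ and $\rho(n)\ge\varepsilon$, so Lemmas 2.5 and 2.6 give $n^*+L=\Omega(N)$. Lemma 2.7 gives the last sentence of the theorem. ∎

## 3 Application to the worst case and to particular references

Let $n^*_k(\varepsilon,\delta)=\max_qn^*(q,\varepsilon,\delta)$, where $q$ ranges over distributions on $[k]$.

**Theorem 3.1.** *Let $k\ge2$.*

*(a) For $0<\varepsilon\le1/2$ and $0<\delta\le1/3$,*
$$n^*_k(\varepsilon,\delta)=\Theta\Big(\frac{\sqrt{kL}}{\varepsilon}+\frac{L\log^2k}{\varepsilon^2}\Big).$$

*(b) For $0<\varepsilon\le\log k$,*
$$n^*_k(\varepsilon,1/3)=\Theta\Big(\frac{\sqrt k}{e^{\varepsilon/2}-1}+\frac{\log^2k}{\varepsilon^2}\Big).$$

Part (b) shows that the term $\sqrt k/\varepsilon$ describes bounded gaps only. To evaluate $N$ we use two sums over the support of $q$:
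$$G(t)=\sum_iq_i\log\Big(1+\frac t{q_i}\Big),\qquad V=\sum_iq_i\log^2\frac1{q_i}.$$
The following estimates are proved in Appendix C.

**Lemma 3.2.** *Let $n\ge L$, $u=u_n$ and $\tau=\tau_n$.*

*(i) $H^+(n)-H(q)\le\sqrt{8uV}+3u\log(ek/u)$.*

*(ii) $0\le H(q)-H^-(n)-G(\tau)-u\ell_n\le\sqrt{8u}\,\min\{\sqrt V,\,2\log(en)\}$.*

*(iii) $G(\tau)\le2\log(1+\sqrt{kL}/n)$, $\;\ell_n\le\log(e+\min(L,u/q_1))$, and $V=O(\log^2k)$.*

*(iv) If $n\ge\sqrt{L/(tM(t))}$, then $\tau\le t$. If $G(t)\ge\varepsilon$ and $H(q)\ge\varepsilon$, then*
$$N\ge\min\Big\{\sqrt{\frac{L}{2tM(t)}},\ \frac1{2t}\Big\}.$$

*Proof of Theorem 3.1.* **Upper bounds.** By (i)–(iii) and $q_1\ge1/k$, every $q$ satisfies
$$\rho(n)\le\frac{2\sqrt{kL}}{n}+O\big(\sqrt{L/n}\,\log k\big).$$
With Theorem 1.1, this gives the upper bound in (a), and in (b) when $\varepsilon\le1/2$.

For (b) with $\varepsilon>1/2$, take $n=C(\sqrt k\,e^{-\varepsilon/2}+\log^2k/\varepsilon^2)\ge C$ for a large constant $C$. Part (i) gives $H^+(n)-H(q)<\varepsilon$. Parts (ii) and (iii) give
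$$H(q)-H^-(n)\le\varepsilon+2\log\Big(e^{-1/4}+\frac{\sqrt L}{C}\Big)+O\Big(\frac{\log(en)}{\sqrt n}\Big)<\varepsilon .$$

**Lower bound, second term.** As in [WY16, CY24], consider $p^s=(1-s,\frac s{k-1},\dots,\frac s{k-1})$. For $0<s\le1/3$,
$$\frac{d}{ds}H(p^s)=\log\frac{(1-s)(k-1)}s\ge\log k .$$
If $\varepsilon\le\frac16\log k$, take $q=p^{1/6}$. Then $p^{1/6+\varepsilon/\log k}$ has entropy at least $H(q)+\varepsilon$. It lies in $B(4\varepsilon^2/\log^2k)$, because $2d_{\rm H}^2\le d_{\chi^2}$. Hence $N\ge L\log^2k/(4\varepsilon^2)$, and Theorem 1.1 applies.

If $\varepsilon>\frac16\log k$, the second term is $O(L)$. Take $q$ uniform, so that $e_1$ is an alternative. In (b), the bound $n^*\ge1$ suffices. In (a) we have $k\le20$, so $\operatorname{Aff}(e_1,q)\ge1/10$ and Lemma 2.7 applies.

In every case, $n_k^*=\Omega(L\log^2k/\varepsilon^2)$. In particular $n_k^*=\Omega(L)$, so $n_k^*=\Omega(N(q,\varepsilon,\delta))$ for every $q$.

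**Lower bound, first term.** Take $q$ uniform and $t=(e^\varepsilon-1)/k$. Then $G(t)=\varepsilon$ and $tM(t)=\Theta((e^{\varepsilon/2}-1)^2/k)$. By (iv),
$$N=\Omega\Big(\min\Big\{\frac{\sqrt{kL}}{e^{\varepsilon/2}-1},\ \frac{k}{e^\varepsilon-1}\Big\}\Big).\tag{9}$$
This proves (b), since $e^{\varepsilon/2}+1\le2\sqrt k$. It proves (a) when $L\le k$. When $L>k$, the first term of (a) is at most $L/\varepsilon$ and is absorbed by the second. ∎

The same lemma evaluates the formula for specific references. The proof is in Appendix C.

**Proposition 3.3.**

*(a) If $q$ is uniform and $\varepsilon\le1/6$, then*
$$n^*=\Theta\Big(\frac{\sqrt{kL}+L\log(e+\min(L,k\varepsilon))}{\varepsilon}\Big).$$

*(b) Fix $\alpha>1$, let $q_i\propto i^{-\alpha}$, and put $k_\varepsilon=\min(k,\varepsilon^{-1/(\alpha-1)})$. For $\varepsilon$ below a constant depending only on $\alpha$,*
$$n^*=\Theta_\alpha\Big(\frac{\sqrt{k_\varepsilon L}}{\varepsilon}+\frac L{\varepsilon^2}+\frac{L\log k}{\varepsilon}\Big).$$

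*(c) Let $q=(1-\gamma,\frac\gamma{k-1},\dots,\frac\gamma{k-1})$ with $\gamma=1/\log k$. For fixed $\varepsilon\in(0,1)$, $\delta=1/3$ and all large $k$,*
$$n^*=\Theta\big(k^{(1-\varepsilon)/2}\log k\big).$$

## 4 Conclusion and open problems

The sample complexity of entropy identity testing is governed by two convex programs over a Hellinger ball. One maximizes the entropy, and the other minimizes the cross-entropy against the smoothed reference $q+\tau_n$. This gives the complexity for each reference and removes the remaining logarithmic factor from the worst case.

**Future directions.** When $\varepsilon>\frac14\log k$ and $\delta$ is very small, far fewer than $\log(1/\delta)$ samples may suffice. Theorem 1.1 does not give the exact order in that regime. We have also made no attempt to optimize the constants, which are large. Finally, it would be interesting to find an analogue of (2) for the two-sample problem of [CPSY26].

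## A Deferred proofs for the upper bound

*Proof of Claim 2.2.* The function $\langle q,\omega\rangle+\langle p,1/\omega\rangle$ is continuous, convex in $\omega\in(0,\infty)^k$, and affine in $p$, which ranges over a compact convex set. Sion's minimax theorem [Sio58] therefore allows us to exchange the infimum and the maximum:
$$\inf_\omega\Big(\langle q,\omega\rangle+\max_{p\in\mathcal C}\langle p,1/\omega\rangle\Big)=\max_{p\in\mathcal C}2\sum_i\sqrt{p_iq_i}\le2(1-6u).$$
Choose $\omega$ for which the sum in parentheses is at most $2(1-3u)$. Rescale $\omega$ so that its two terms are equal. This does not increase the sum, so both terms are now at most $1-3u$.

Under any $p$, we have $\mathbb E\prod_i\omega_i^{\pm X_i}=\exp(m(\langle p,\omega^{\pm1}\rangle-1))$. Markov's inequality then bounds both errors by $e^{-3mu}=e^{-3L}$. ∎

Lemma 2.3 follows from a statement about a single count.

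**Claim A.1.** *Let $\lambda,\mu\ge0$ and $w\in(0,1]$, with $w\lambda\le1$. For $X\sim\mathrm{Poi}(\mu)$, put*
$$U=(X-\lambda)^2-X,\quad Y=(\sqrt X-\sqrt\lambda)^2,\quad z=2^{-20}wU,\quad W=1+z+z^2e^{Y/2}.$$
*Let $x=w(\mu-\lambda)^2$, $y=(\sqrt\mu-\sqrt\lambda)^2$ and $K=2^{18}$. Then $W\ge3/4$, and:*

*(a) if $\mu=\lambda$, then $\mathbb EW\le1+C_0(w\lambda)^2$ for an absolute constant $C_0\ge 1$;*

*(b) if $x\le K$, then $\mathbb EW^{-1}\le\exp\big((w\lambda)^2-2^{-21}x\big)$;*

*(c) if $x>K$, then $\mathbb EW^{-1}\le e^{-y/16}$.*

*Proof.* We have $W\ge1+z+z^2\ge3/4$. With $d=\mu-\lambda$,
$$U=\big[(X-\mu)^2-X\big]+2d(X-\mu)+d^2 .$$
The first two terms are centered and uncorrelated, with variances $2\mu^2$ and $4\mu d^2$. Thus
$$\mathbb EU=d^2,\qquad\mathbb EU^2=2\mu^2+4\mu d^2+d^4.\tag{10}$$

(a) Here $\mathbb Ez=0$, so it suffices to show that $\mathbb E[U^2e^{Y/2}]=O(\lambda^2)$.

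Suppose $\lambda\ge1$. Then $(X-\lambda)^2=Y(\sqrt X+\sqrt\lambda)^2\le8\lambda Y+2Y^2$ and $X\le2\lambda+2Y$. Hence $|U|\le4\lambda(1+Y)^2$. By (7), $\Pr[Y\ge t]\le2e^{-t}$, so $\mathbb E[(1+Y)^4e^{Y/2}]=O(1)$.

Suppose $\lambda<1$. If $X\le1$, then $|U|\le2\lambda$ and $Y\le1$. If $X=j\ge2$, then $|U|\le j^2$ and $Y\le j$, and this event has probability at most $\lambda^2/j!$. The series $\sum_jj^4e^{j/2}/j!$ converges, which gives the bound.

(b) Since $(1+z+z^2)(1-z+z^2)=1+z^2+z^4\ge1$, we have $W^{-1}\le1-z+z^2$. Also
$$2(w\mu)^2\le4(w\lambda)^2+4x,\qquad w\mu\le w\lambda+\sqrt{wx}\le1+\sqrt K.$$
By (10),
$$w^2\,\mathbb EU^2\le4(w\lambda)^2+(8+4\sqrt K+K)x\le4(w\lambda)^2+2^{19}x .$$
Therefore $\mathbb EW^{-1}\le1-2^{-20}x+(w\lambda)^2+2^{-21}x$, which implies (b).

(c) We have $K<x\le w(8\lambda y+2y^2)\le8y+2y^2$, so $y>256$. By (7), the event $|\sqrt X-\sqrt\mu|\le\sqrt y/2$ fails with probability at most $2e^{-y/4}$. On this event, $Y\ge y/4$ and $\sqrt X+\sqrt\lambda\ge(\sqrt\mu+\sqrt\lambda)/2$. Hence
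$$U\ge(Y-1)(\sqrt X+\sqrt\lambda)^2\ge\frac y8\cdot\frac{(\sqrt\mu+\sqrt\lambda)^2}4=\frac{d^2}{32}.$$
On the same event, $z\ge2^{-25}x\ge2^{-7}$, and so $W\ge2^{-14}e^{y/8}$. It follows that
$$\mathbb EW^{-1}\le\tfrac83e^{-y/4}+2^{14}e^{-y/8}\le2^{15}e^{-y/8}\le e^{-y/16}.\qquad∎$$

*Proof of Lemma 2.3.* Apply Claim A.1 with $\lambda_i=mq_i$, $\mu_i=mp_i$ and $w_i$. By (4),
$$w_i\lambda_i\le m\min(q_i,\tau)\le1,\qquad\sum_i(w_i\lambda_i)^2\le m^2\tau M(\tau)\le L .$$
If $p=q$, independence and part (a) give $\mathbb Ee^Z\le e^{C_0L}$. Markov's inequality proves the first assertion.

For general $p$, the quantities in the claim are
$$x_i=\frac L\Delta\cdot\frac{(p_i-q_i)^2}{q_i+\tau},\qquad y_i=\frac Lu\big(\sqrt{p_i}-\sqrt{q_i}\big)^2 .$$
Let $I=\{i:x_i>K\}$. Parts (b) and (c), with Markov's inequality for $e^{-Z}$, give
$$\Pr[Z<(C_0+3)L]\le\exp\Big((C_0+4)L-2^{-21}\sum_{i\notin I}x_i-\frac1{16}\sum_{i\in I}y_i\Big).$$
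Suppose this probability exceeds $e^{-3L}$. We show that $p$ is regular. The last display implies
$$\sum_{i\notin I}\frac{(p_i-q_i)^2}{q_i+\tau}\le2^{21}(C_0+7)\Delta,\qquad\sum_{i\in I}\big(\sqrt{p_i}-\sqrt{q_i}\big)^2\le16(C_0+7)u .$$
Let $S=\{i\in I:p_i>4q_i\}$. For $i\in S$, we have $q_i\le p_i\le4(\sqrt{p_i}-\sqrt{q_i})^2$. For $i\in I\setminus S$, we have $(p_i-q_i)^2\le9q_i(\sqrt{p_i}-\sqrt{q_i})^2$. Since $u\le\Delta$, condition (8) holds with $C_1=2^{22}(C_0+7)$. ∎

*Proof of Claim 2.4.* Let $S$ be as in (8), and let $\beta=p(S)$. Obtain $p'$ from $p$ by moving all the mass of $S$ to element $1$. Then $d_{\rm TV}(p,p')\le C_1u$. Since $p\notin\mathcal C_-$, we have $\langle p',f\rangle>\Lambda-u$. Using $\sum_{i\in S}p_i\log(1/p_i)\ge\beta\log(1/\beta)$, we get
$$H(p)\ge\langle p',f\rangle-\sum_{i\notin S}p_i\log\frac{p_i}{q_i+\tau}-\beta\log\frac\beta{q_1+\tau}.\tag{11}$$

For the middle term, $\log x\le x-1$ gives
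$$p_i\log\frac{p_i}{q_i+\tau}\le\frac{p_i^2}{q_i+\tau}-p_i=(p_i-q_i)+\frac{(p_i-q_i)^2+\tau q_i-2\tau p_i}{q_i+\tau}.$$
We have $\sum_{i\notin S}(p_i-q_i)=q(S)-p(S)\le0$. The sum in (11) is therefore at most $C_1\Delta+M(\tau)$.

For the last term, $m\tau\le1$ implies $q_1+\tau\ge m\tau(q_1+1/m)$. Hence
$$\frac\beta{q_1+\tau}\le C_1\cdot\frac{L}{1+mq_1}\cdot\frac1{m\tau},\qquad\text{so}\qquad\beta\log\frac\beta{q_1+\tau}\le C_1u\Big(\log C_1+\ell_m+\frac1{m\tau}\Big).$$
Recall that $u/(m\tau)=\Delta$ and $\ell_m\ge1$. So there is a constant $C_3$, depending only on $C_1$, such that
$$H(p)\ge\Lambda-C_3M(\tau)-C_3u\ell_m.\tag{12}$$

It remains to absorb $C_3M(\tau)$. Let $r\in B(C_2u)$ attain $\Lambda$. By (3) and $q_iw_i\ge\frac12\min(q_i,\tau)$,
$$\sum_ir_iw_i\ge\frac12\sum_iq_iw_i-2C_2u\ge\frac{M(\tau)}4-2C_2u .$$
Put $b=e^{4C_3}$. By concavity of the logarithm,
$$\log\frac{q_i+b\tau}{q_i+\tau}=\log\big(1+(b-1)w_i\big)\ge w_i\log b.$$
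Therefore
$$\sum_ir_i\log\frac1{q_i+b\tau}\le\Lambda-C_3M(\tau)+8C_2C_3u .$$
Combining this with (12),
$$H(p)\ge\sum_ir_i\log\frac1{q_i+b\tau}-C_3(1+8C_2)\,u\ell_m .$$
Take $A=\max\{b,\,C_2,\,C_3(1+8C_2)\}$. Then $u_n=Au$, $r\in B(u_n)$ and $\ell_n\ge\ell_m$. Also $\tau_n\ge b\tau$ by (4). The right-hand side is thus at least $H^-(n)$. ∎

## B Deferred proofs for the lower bound

*Proof of Lemma 2.5.* For $\delta\le1/3$ we have $4\delta(1-\delta)\le\delta^{1/10}$. The majority of $421$ runs of an optimal tester therefore errs with probability at most $(4\delta(1-\delta))^{421/2}\le e^{-21L}$.

Let $m=(\sqrt{421n^*}+\sqrt{22L})^2$. By (7), a $\mathrm{Poi}(m)$ sample has fewer than $421n^*$ points with probability at most $2e^{-22L}\le e^{-21L}$. The total error is at most $2e^{-21L}\le e^{-20L}$. ∎

*Proof of Lemma 2.6.* Suppose such a tester exists, and let $a(p)$ be its acceptance probability under $p$. In this proof,
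$$u=u_n,\quad\tau=\tau_n,\quad\kappa=2^{10}\tau,\quad f_i=\log\frac1{q_i+\tau},\quad\varphi(x)=x\log\frac1x,\quad D=3100 .$$
By (4), we have $\tau\le u$, $mu\le cL$ and $m^2\tau M(\tau)\le c^2L$. The constant $c$ is chosen small enough for the finitely many inequalities below that involve it. From $\log t\le t-1$ we get
$$\varphi(x)\le xf_i+q_i-x+\tau\qquad(x\ge0).\tag{13}$$

**Step 0: no alternative is close to $q$.** If an alternative lay in $B(50Du)$, then (5) and (6) would give $e^{-50DcL}\le2e^{-10L}$. This is false for small $c$. In particular $H^+(n)<H(q)+\varepsilon$, so the assumption $\rho(n)\ge\varepsilon$ means that
$$\max(H^-(n),0)\le H(q)-\varepsilon.\tag{14}$$
Thus $e_1$ is an alternative, and so
$$1-q_1\ge d_{\rm H}^2(e_1,q)>50Du.\tag{15}$$
We will construct a distribution with entropy at most $H^-(n)$ and acceptance probability above $e^{-20L}$. By (14), this is a contradiction.

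**Step 1: a fixed perturbation.** Let $r^0\in B(u)$ attain the minimum in (2), and put $r=(1-u)r^0+ue_1$. Write $g_i=(\sqrt{r_i}-\sqrt{q_i})^2$. Since $f_1=\min_if_i$ and $d_{\rm H}^2(r,r^0)\le u$,
$$\langle r,f\rangle\le H^-(n)+u\ell_n,\qquad r_1\ge u,\qquad\sum_ig_i\le8u.\tag{16}$$
We claim that
$$\varphi(r_1)\le r_1f_1+q_1-r_1-u\ell_n+19u.\tag{17}$$
Let $\xi=u/(q_1+1/n)$, so that $\ell_n=\log(e+\xi)$. If $\xi\le1$, then $\ell_n\le2$, and (17) follows from (13). If $\xi>1$, then $r_1/(q_1+\tau)\ge\xi$, and so
$$\varphi(r_1)-r_1f_1\le-u\log\xi\le-u\ell_n+2u .$$
In this case $q_1<u$, so (3) gives $r_1-q_1\le q_1+2g_1\le17u$. This proves (17).

Now split $\{2,\dots,k\}$ into three sets:

- $T$ contains the elements with $q_i<\kappa$.
- $J$ contains those with $q_i\ge\kappa$ and $q_i/4\le r_i\le4q_i$, with one removed if their number is odd.
- $R$ contains the rest.

All but at most one element of $R$ have $g_i\ge q_i/4\ge\tau$. Hence $\tau|R|\le9u$, and (13) gives
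$$\sum_{i\in R}\varphi(r_i)\le\sum_{i\in R}(r_if_i+q_i-r_i)+9u.\tag{18}$$

**Step 2: random signs on $J$.** Pair the elements of $J$ arbitrarily. For a pair $(i,j)$ with $q_j\le q_i$, let $s=4\sqrt{\tau q_j}\le q_j/8$. Set $(v_i,v_j)=\pm(s,-s)$, with an independent fair sign for each pair, and set $v=0$ outside $J$. Then $|v_i|\le\frac12\min(q_i,r_i)$ for all $i$, so $q\pm v$ and $r\pm v$ are distributions.

Each pair has $s^2(1/q_i+1/q_j)\le32\tau$, and $\tau|J|\le M(\tau)$. By (6) and $\cosh t\le e^{t^2/2}$,
$$1+d_{\chi^2}\big(\mathbb E_vP_{q+v}\,\big\|\,P_q\big)\le\cosh(32m\tau)^{|J|/2}\le e^{256m^2\tau M(\tau)}\le e^L .$$
By (5), $\mathbb E_v[1-a(q+v)]\le e^{-19L/2}$. The vectors $v$ and $-v$ have the same law, so we can fix $v$ with
$$\big(1-a(q+v)\big)+\big(1-a(q-v)\big)\le2e^{-19L/2}\le e^{-8L}.$$

For $0\le s\le x$ and $x>0$, we have $\frac12[\varphi(x+s)+\varphi(x-s)]\le\varphi(x)-s^2/(2x)$. In each pair, $s^2/(2r_j)\ge2\tau$. After replacing $v$ by $-v$ if necessary, it follows that
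$$\sum_{i\in J}\varphi(r_i+v_i)\le\sum_{i\in J}\varphi(r_i)-\tau|J|\le\sum_{i\in J}(r_if_i+q_i-r_i),\tag{19}$$
where the last step uses (13).

Put $q'=q+v$ and $r'=r+v$. Since $q'\ge q/2$, $r'\ge r/2$ and $q'-r'=q-r$, we have
$$1-a(q')\le e^{-8L},\qquad d_{\rm H}^2(q',r')\le2d_{\rm H}^2(q,r)\le8u.\tag{20}$$

**Step 3: random representatives on $T$.** Partition $\{i\in T:0<r_i<6\kappa\}$ greedily into groups. All groups but at most one have $r$-mass in $[6\kappa,12\kappa)$, and the remaining group has smaller mass.

Define a random distribution $p$ as follows. Independently in each group $\Gamma$, pick $i\in\Gamma$ with probability $r_i/r(\Gamma)$. Give it mass $r(\Gamma)$, and give the other members mass zero. Outside the groups, let $p=r'$.

Every positive mass of $p$ on $T$ is at least $6\kappa$, with at most one exception. For $i\in T$ we have $q_i+\tau<2\kappa$, so $\log\frac1{6\kappa}\le f_i-1$. Using $x\log(6\kappa/x)\le6\kappa/e\le3\kappa$ for the exception, we get
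$$\sum_{i\in T}\varphi(p_i)\le r(T)\log\frac1{6\kappa}+3\kappa\le\sum_{i\in T}(r_if_i+q_i-r_i)+3072u.\tag{21}$$
Add (17), (18), (19) and (21). The terms $q_i-r_i$ sum to zero. By (16), *every* realization of $p$ satisfies
$$H(p)\le H^-(n)+Du.\tag{22}$$

Next we bound the affinity between the mixture $\mathbb E_pP_p$ and $P_{q'}$. It is a product over groups and ungrouped elements. An ungrouped element $i$ contributes $\exp(-\frac m2(\sqrt{r_i'}-\sqrt{q_i'})^2)$.

Under the mixture, a group $\Gamma$ receives no sample with probability $e^{-mr(\Gamma)}$. It receives exactly one sample, located at $i$, with probability $mr_ie^{-mr(\Gamma)}$. The same formulas hold under $P_{q'}$ with $q$ in place of $r$. Keep only these outcomes, and write $b_\Gamma=m\sum_{i\in\Gamma}\sqrt{r_iq_i}$. The group contributes at least
$$e^{-m(r(\Gamma)+q(\Gamma))/2}(1+b_\Gamma)\ge\exp\Big(-\frac m2\sum_{i\in\Gamma}g_i-\frac{b_\Gamma^2}2\Big),$$
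because $\log(1+b)\ge b-b^2/2$ for $b\ge 0$.

By Cauchy–Schwarz, $b_\Gamma^2\le12\kappa m^2q(\Gamma)$. Also $q(T)\le2^{10}M(\tau)$. With (20), this gives
$$\operatorname{Aff}(\mathbb E_pP_p,P_{q'})\ge\exp\big(-8mu-6\cdot2^{20}m^2\tau M(\tau)\big)\ge e^{-L}.$$
Now (5) and (20) give $\sqrt{\mathbb E\,a(p)}\ge e^{-L}-e^{-4L}\ge e^{-2L}$. Fix a realization $p$ with $a(p)\ge e^{-4L}$.

**Step 4: removing the excess $Du$.** Let $j$ maximize $p_j$. We first show that $1-p_j\ge12Du$. By (15), $u<1/(50D)$, which settles the case $p_j\le1/2$. If $p_j>1/2$, then $j$ is in no group, because $12\kappa<1/2$. So $p_j=r'_j$, and (3), (15) and (16) give
$$1-p_j\ge\frac12\sum_{i\ne j}r_i\ge\frac{1-q_j}4-4u\ge12Du .$$

For $\beta\in[0,1/2]$, let $p^\beta=(1-\beta)p+\beta e_j$. Then
$$2d_{\rm H}^2(p^{1/2},p)\ge(1-2^{-1/2})^2(1-p_j)\ge Du .$$
By continuity, we can choose $\beta$ with $2d_{\rm H}^2(p^\beta,p)=Du$. Since $\log(1/p_j)\le H(p)$, the bound (22) gives
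$$H(p^\beta)=(1-\beta)H(p)+\beta\log\frac1{p_j}-d_{\rm KL}(p^\beta\|p)\le H(p)-Du\le H^-(n).$$
By (14), $p^\beta$ is an alternative, so $a(p^\beta)\le e^{-20L}$.

On the other hand, $p\le2p^\beta$, and hence $d_{\chi^2}(p\|p^\beta)\le(1+\sqrt2)^2\cdot2d_{\rm H}^2(p,p^\beta)\le6Du$. By (5) and (6),
$$e^{-8L}\le a(p)^2\le e^{6Dmu}\,a(p^\beta)\le e^{L}\,e^{-20L}.$$
This is the required contradiction. ∎

*Proof of Lemma 2.7.* If an alternative exists, then $n^*\ge1$. If its affinity with $q$ is at least $1/10$, then (5), applied to $n^*$ independent samples, gives $10^{-n^*}\le2\sqrt\delta$. Hence $L\le2n^*\log20\le6n^*$.

Now let $\varepsilon\le\frac14\log k$. If $H(q)\le\frac12\log k$, let $p$ be the average of $q$ and the uniform distribution. By concavity, $H(p)\ge H(q)+\frac14\log k$. Otherwise let $p=0.01\,q+0.99\,e_1$. Since $H(q)>\frac12\log2$,
$$H(p)\le0.06+0.01\,H(q)\le H(q)/2\le H(q)-\varepsilon .$$
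In both cases $p$ is an alternative with $p\ge q/100$, so $\operatorname{Aff}(p,q)\ge1/10$. ∎

## C Deferred proofs for the applications

*Proof of Lemma 3.2.* For $t>0$, let $h_i=\log\frac{1+t}{q_i+t}$. Then $0\le h_i\le\min\{\log(1/q_i),\log(1+1/t)\}$. For $r\in B(u)$, write $r_i-q_i=2\sqrt{q_i}\,d_i+d_i^2$, where $d_i=\sqrt{r_i}-\sqrt{q_i}$ and $\sum_id_i^2\le2u$. By Cauchy–Schwarz,
$$-\sqrt{8u\langle q,h^2\rangle}\le\langle r-q,h\rangle\le\sqrt{8u\langle q,h^2\rangle}+2u\max_ih_i.\tag{23}$$

(i) Take $t=u/k$. Gibbs' inequality, applied to the distribution $(q_i+t)/(1+u)$, gives $H(r)\le\langle r,h\rangle+u$. Also $\langle q,h\rangle\le H(q)$, $\langle q,h^2\rangle\le V$ and $h_i\le\log(ek/u)$. The upper bound in (23) now gives the claim.

(ii) Take $t=\tau$. The middle expression in (ii) equals $\max_{r\in B(u)}\langle q-r,h\rangle$, which is nonnegative. Use the lower bound in (23), together with $\log(1+1/\tau)\le\log(1+2n^2)\le2\log(en)$.

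(iii) Let $t_i=\sqrt{\tau\min(q_i,\tau)}$. Then $1+\tau/q_i\le(1+t_i/q_i)^2$ on the support of $q$, and $\sum_it_i^2=\tau M(\tau)\le L/n^2$. By Jensen and Cauchy–Schwarz,
$$G(\tau)\le2\log\Big(1+\sum_it_i\Big)\le2\log\big(1+\sqrt{kL}/n\big).$$
The bound on $\ell_n$ is immediate from (1). For $V$, the elements with $q_i\ge k^{-2}$ contribute at most $4\log^2k$. The others contribute at most $3$ in total, since $x\log^2(1/x)\le3\sqrt x$ on $[0,1]$.

(iv) If $n\ge\sqrt{L/(tM(t))}$, then $F_n(t)\ge L$, so $\tau_n\le t$. If $n\ge L$ is at most the stated minimum, then $F_n(t)\le L$, so $\tau_n\ge t$. In that case (ii) gives $\rho(n)\ge\min\{G(t),H(q)\}\ge\varepsilon$. ∎

*Proof of Proposition 3.3.* In all three cases $\varepsilon\le\frac14\log k$, so it suffices to evaluate $N$. Parts (i)–(iv) refer to Lemma 3.2.

(a) For uniform $q$, we have $H^+(n)=H(q)$, and the sum in (2) does not depend on $r$. So
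$$H(q)-H^-(n)=G(\tau_n)+u_n\ell_n\le\frac{2\sqrt{kL}}n+u_n\log\big(e+\min(L,ku_n)\big).$$
This gives the upper bound.

For the lower bound, let $x=\min(L,k\varepsilon)$ and $y=\log(e+x)$, and choose $n$ with $u_n=4\varepsilon/y\le1$. Then
$$\frac{L}{1+n/k}\ge\frac12\min(L,ku_n)\ge\frac{x}{2y}.$$
Hence $\ell_n\ge\max\{1,\,y-\log(2y)\}\ge y/4$, and so $\rho(n)\ge\varepsilon$. This shows $N\ge Ly/(4\varepsilon)$. The term $\sqrt{kL}/\varepsilon$ follows from this bound if $L>k$, and from (9) otherwise.

(b) Constants here depend on $\alpha$. We have $q_i=\Theta(i^{-\alpha})$, and $q_1-q_2$, $H(q)$ and $V$ are all $\Theta(1)$. For $0<t\le1$, splitting the sums at $i=t^{-1/\alpha}$ shows that $G(t)$ and $M(t)$ are both $\Theta(\min\{kt,t^{1-1/\alpha}\})$. This minimum equals $\varepsilon$ at $t=\varepsilon/k_\varepsilon$.

For the upper bound, take $t$ to be a small constant multiple of $\varepsilon/k_\varepsilon$. Then $G(t)\le\varepsilon/2$ and $tM(t)=\Theta(\varepsilon^2/k_\varepsilon)$. Parts (i)–(iii) give $\rho(n)\le G(\tau_n)+O(\sqrt{u_n}+u_n\log k)$, and the first half of (iv) completes the bound.

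For the lower bound, we obtain the three terms separately.

- Moving mass $C\varepsilon$ from element $1$ to element $2$, for a suitable constant $C$, raises the entropy by at least $\varepsilon$. The result lies in $B(O(\varepsilon^2))$, so $N=\Omega(L/\varepsilon^2)$.
- If $\log k\ge2H(q)$, mixing in the uniform distribution with weight $2\varepsilon/\log k$ raises the entropy by at least $\varepsilon$. The result lies in $B(2\varepsilon/\log k)$, so $N=\Omega(L\log k/\varepsilon)$. Otherwise $\log k=O(1)$, and the first bound covers this term.
- Taking $t$ to be a large constant multiple of $\varepsilon/k_\varepsilon$ in (iv) gives $N=\Omega(\min\{\sqrt{k_\varepsilon L},k_\varepsilon\}/\varepsilon)$. When $L>k_\varepsilon$, the first bound covers $\sqrt{k_\varepsilon L}/\varepsilon$.

(c) For fixed $b>0$, let $t=b\gamma k^{\varepsilon-1}$. As $k\to\infty$,
$$H(q)\to1,\qquad M(t)=(1+o(1))\gamma,\qquad G(t)=\varepsilon+\gamma\big(\log b+o(1)\big).$$
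Moreover, $\sqrt{L/(tM(t))}=\Theta(k^{(1-\varepsilon)/2}\log k)=o(1/t)$. With $b=2$, part (iv) gives the lower bound.

For the upper bound, take $b=1/2$ and $n=\sqrt{L/(tM(t))}$. Parts (i)–(iv) give $\rho(n)\le G(t)+O(\log k/\sqrt n)$. The last term is $o(\gamma)$, so $\rho(n)<\varepsilon$ for large $k$. ∎
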